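\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\Wad}{W_{\mathrm{ad}}}
\newcommand{\oO}{\overline\Omega}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Abnormal Control Bounds for Nonmonotone Semilinear Elliptic Equations: A Sard Theorem for Smooth Planar Problems and Its Failure for Finite Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider box-constrained optimal control problems for semilinear elliptic equations whose linearization may be singular. A level $\tau>0$ is called abnormal if Robinson's constraint qualification fails at some pair that is admissible for the control bounds $c\pm\tau$. In two dimensions, we prove that the abnormal levels form a set of Hausdorff dimension zero, provided that the nonlinearity and the control weight are of class $C^\infty$ and that either the boundary is of class $C^\infty$ or the weight has compact support. If the boundary, the nonlinearity, and the weight are real analytic, the set is countable. It does not depend on the cost functional, and outside it every local solution satisfies a normal optimality system. The regularity assumptions on the nonlinearity are sharp. A $C^\infty$ nonlinearity can have uncountably many abnormal levels. For every finite $k$, in dimensions two and three, we construct a $C^k$ nonlinearity such that, for all bounds and sources in an open set, a suitable tracking problem has a unique global solution without an adjoint state.
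\end{abstract}

\section{Introduction}

In this paper, we ask for which control bounds the standard optimality system can fail when the state equation is not well posed. Our model problem is
\begin{subequations}\label{eq:ocp}
\begin{equation}
\text{Minimize}\quad J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\alpha2\int_\Omega mq^2\,dx
\end{equation}
subject to
\begin{equation}\label{eq:state}
-\Delta u+d(x,u)=mq\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
and the constraints
\begin{equation}\label{eq:box}
c-\tau\le q(x)\le c+\tau\quad\text{for almost all }x\in\omega:=\{m>0\}.
\end{equation}
\end{subequations}
The weight $m\ge0$ describes where the control acts. The function $d(x,\cdot)$ is not assumed to be monotone, so the linearization of \eqref{eq:state} may have a kernel.

Optimality systems for such problems go back to Lions \cite{Lions}. The main obstacle is the abnormal case, in which the multiplier of the cost functional vanishes. Bonnans and Casas \cite{BC89}, Casas, Kavian, and Puel \cite{CKP}, and Fursikov \cite{Fursikov} exclude it by hypotheses on the control set or on the structure of the equation. For box constraints and $m=\chi_\omega$, Vexler \cite{Vexler} recently proved normality, uniqueness of the adjoint state, and no-gap second-order conditions at every local solution whose inactive set has positive measure. He also showed by an example that this hypothesis cannot simply be dropped. Since it concerns the unknown solution, one would like to know for which \emph{data} it can be dispensed with.

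For one fixed cost functional, normality at almost every value of a constraint parameter can often be deduced from the monotonicity of the optimal value. This is Clarke's calmness argument \cite[Section~6.4]{Clarke}; see \cite{BC95} for elliptic problems. Its exceptional set depends on the cost functional, and it gives no constraint qualification. We study instead the set $\mathcal T_c$ of all $\tau>0$ for which Robinson's constraint qualification fails at \emph{some} admissible pair. By unique continuation, $\tau\in\mathcal T_c$ if and only if the free boundary system
\begin{equation}\label{eq:intro}
-\Delta u+d(x,u)=m(c+\tau\sign\psi),\qquad -\Delta\psi+\partial_td(x,u)\psi=0
\end{equation}
has a solution with zero boundary values and $\psi\ne0$. Neither $u_d$ nor $\alpha$ occurs here.

The smallness of $\mathcal T_c$ is a statement of Sard type, but the known theorems of this type do not cover it. Smale's theorem \cite{Smale} applies to one control at a time. For functions of infinitely many variables, Sard's theorem fails even for polynomials \cite{Kupka}. The width criterion of Lerario, Rizzi, and Tiberio \cite{LRT24} requires exponential decay, which elliptic smoothing does not provide. The same authors recently disproved the corresponding conjecture on abnormal curves in smooth sub-Riemannian geometry \cite{LRT26}. Finally, the Morse--Sard theorems for Fredholm functionals \cite{Pohozaev,FNSS,FKNSS} require high differentiability. The functional behind \eqref{eq:intro} contains $\int m|\psi|$, which need not even be of class $C^{1,1}$ where nodal lines of $\psi$ cross. For instance, the second derivative of $s\mapsto\int_{(-1,1)^2}|x_1x_2-s|\,dx$ is $4\log(1/|s|)$ for $0<|s|<1$.

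We obtain the following results.
\begin{itemize}
\item Let $\Omega\subset\R^2$, let $d$ and $m$ be of class $C^\infty$, and let $\partial\Omega$ be of class $C^\infty$ or $m$ have compact support. Then $\mathcal T_c$ has Hausdorff dimension zero. If $\partial\Omega$, $d$, and $m$ are real analytic, it is countable; see Theorem~\ref{thm:sard}. Nothing is assumed about the kernels or the nodal sets.

\item For $\tau\notin\mathcal T_c$, every local solution is normal, simultaneously for all $u_d$ and $\alpha$. If moreover $m=1$, the bounds have opposite signs, and $\partial_td$ is bounded below, then the inactive-set hypothesis holds automatically. The no-gap theory of \cite{Vexler} then applies to every local solution; see Theorem~\ref{thm:optimality}.

\item No finite smoothness of $d$ suffices. For every $k$, in dimensions two and three, there is a $C^k$ nonlinearity for which abnormal pairs exist for an open set of bounds and source terms. For suitable $u_d$ and $\alpha$, these pairs are unique global solutions and have no adjoint state. For a $C^\infty$ nonlinearity, $\mathcal T_0$ can be uncountable; see Theorem~\ref{thm:counter}.
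\end{itemize}
We do not settle whether $\mathcal T_c$ is a null set for $C^\infty$ nonlinearities in dimension three, or for discontinuous weights such as $\chi_\omega$ with a proper subdomain $\omega$.

To prove the Sard theorem, we sort the solutions of \eqref{eq:intro} by the orders of the critical zeros of $\psi$. Within each of these countably many classes, a change of variables fixes the switching set, including its crossings. It is a version of the partial hodograph transform \cite{KNS} adapted to critical zeros. The transformed system is smooth and Fredholm in a weighted space of Kondratiev type \cite{Kondratiev}. A reduction to finite dimensions, as in \cite{Pohozaev,FNSS}, then exhibits $\tau$ as a critical value of a smooth function.

\section{Problem Setting and Auxiliary Results}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $d\in C^1(\oO\times\R)$, and let $m\in L^\infty(\Omega)$ be nonnegative with $|\omega|>0$. Differentiable functions on closed sets are understood as restrictions of such functions on the whole space. We take $u_d\in L^2(\Omega)$, $\alpha>0$, $c\in\R$, and $\tau>0$.

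We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and put $(q,\varphi)_m:=\int_\omega mq\varphi\,dx$. The control space is $L^2(\omega,m\,dx)$, and $\Qad$ is its subset defined by \eqref{eq:box}. The set $\Wad$ consists of all pairs $(q,u)$ such that $q\in\Qad$ and $u\in H^1_0(\Omega)\cap C(\oO)$ is a weak solution of \eqref{eq:state}. Local solutions refer to the topology of $L^2(\omega,m\,dx)\times L^2(\Omega)$. If $m=\chi_\omega$ and $\partial_td$ is bounded below, these notions agree with those of \cite[Section~3]{Vexler}.

For $2\le p<\infty$, we use the separable Banach space
\[
Y_p:=\{v\in H^1_0(\Omega):\Delta v\in L^p(\Omega)\},\qquad\|v\|_{Y_p}:=\|\Delta v\|_{L^p(\Omega)}.
\]
It embeds continuously into $C(\oO)$, see \cite{Stampacchia}, and compactly into $L^p(\Omega)$. For a state $u$, the operator $A_u:=-\Delta+\partial_td(\cdot,u)$ with domain $Y_2$ is self-adjoint in $L^2(\Omega)$ and has compact resolvent.

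We need two classical forms of unique continuation; see \cite{Aronszajn} and \cite[Theorem~2.4]{HPS}.

\begin{lemma}\label{lem:ucp}
Let $\psi\ne0$ be an $H^1_{\mathrm{loc}}$ solution of $-\Delta\psi+a\psi=0$ in a connected open set, with $a$ bounded. Then $\psi\ne0$ almost everywhere, and $\psi$ has no zero of infinite order in this set.
\end{lemma}

\begin{definition}
A pair $(q,u)\in\Wad$ is \emph{abnormal} if it violates Robinson's constraint qualification
\begin{equation}\label{eq:cq}
A_uY_2-\{t\,m(\tilde q-q):t\ge0,\ \tilde q\in\Qad\}=L^2(\Omega).
\end{equation}
The set $\mathcal T_c$ of \emph{abnormal levels} consists of all $\tau>0$ for which $\Wad$ contains an abnormal pair.
\end{definition}

The next lemma is the unique continuation argument of \cite[Section~5]{Vexler}, stated in terms of \eqref{eq:cq}.

\begin{lemma}\label{lem:abnormal}
A pair $(q,u)\in\Wad$ is abnormal if and only if there is $\psi\in\ker A_u\setminus\{0\}$ with $q=c+\tau\sign\psi$ almost everywhere in $\omega$.
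\end{lemma}
\begin{proof}
The space $K=\ker A_u$ is finite-dimensional, and $A_uY_2=K^\perp$. Hence \eqref{eq:cq} means that the functionals $t(\tilde q-q,\cdot)_m$ fill the dual of $K$. They form a convex cone. Thus \eqref{eq:cq} fails exactly when some $\psi\in K\setminus\{0\}$ satisfies $(\tilde q-q,\psi)_m\le0$ for all $\tilde q\in\Qad$. Since $\psi\ne0$ almost everywhere, this is equivalent to the stated formula for $q$.
\end{proof}

\begin{lemma}\label{lem:closed}
For every $M>0$, the set of all $(c,\tau)$ admitting an abnormal pair with $\|u\|_{L^\infty(\Omega)}\le M$ is closed in $\R\times(0,\infty)$. If $d(x,t)\sign t\to\infty$ as $|t|\to\infty$, uniformly in $x$, then $\mathcal T_c$ is closed in $(0,\infty)$.
\end{lemma}
\begin{proof}
Let $(u_n,\psi_n)$ solve \eqref{eq:intro} for $(c_n,\tau_n)\to(c,\tau)$, with $|u_n|\le M$ and $\|\psi_n\|_{L^2(\Omega)}=1$. Both sequences are bounded in $H^1_0(\Omega)$. A subsequence converges weakly in $H^1_0(\Omega)$, strongly in $L^2(\Omega)$, and almost everywhere to some $(u,\psi)$ with $\psi\ne0$. The second equation passes to the limit. By Lemma~\ref{lem:ucp}, $\sign\psi_n\to\sign\psi$ almost everywhere, so the first equation does too. It gives $u\in Y_2\subset C(\oO)$.

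Under the additional hypothesis, testing \eqref{eq:state} with $(\pm u-M)^+$ for large $M$ bounds all states, locally uniformly in $\tau$.
\end{proof}

\section{Abnormal levels and nodal sets}\label{sec:levels}

In this section, we state the Sard theorem and divide the solutions of \eqref{eq:intro} into countably many classes.

\begin{assumption}\label{ass:smooth}
We have $N=2$, $d\in C^\infty(\oO\times\R)$, and $m\in C^\infty(\oO)$. Moreover, (a) $\partial\Omega$ is of class $C^\infty$, or (b) $m$ has compact support in $\Omega$.
\end{assumption}

\begin{assumption}\label{ass:analytic}
We have $N=2$, the boundary $\partial\Omega$ is real analytic, and $d$ and $m$ are real analytic in neighborhoods of $\oO\times\R$ and $\oO$, respectively.
\end{assumption}

\begin{theorem}[Sard theorem for the control bounds]\label{thm:sard}
Let $c\in\R$. Under Assumption~\ref{ass:smooth}, the set $\mathcal T_c$ has Hausdorff dimension zero. Under Assumption~\ref{ass:analytic}, it is at most countable.
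\end{theorem}

The proof is completed in Section~\ref{sec:reduction}. Until then, Assumption~\ref{ass:smooth} is in force, and Assumption~\ref{ass:analytic} is treated as a special case of (a).

We make two reductions. Replacing $d$ by $d-cm$, we assume $c=0$. In case (a), we may also assume that $\partial\Omega$ is real analytic. Indeed, there is a conformal map $\kappa$ from a bounded domain with analytic boundary onto $\Omega$, and it extends to a $C^\infty$ diffeomorphism of the closures \cite[Chapter~12]{Bell}. Composition with $\kappa$ turns \eqref{eq:intro} into the same system with the data $|\kappa'|^2d(\kappa,\cdot)$ and $|\kappa'|^2m\circ\kappa$. Under Assumption~\ref{ass:analytic}, this step is omitted.

Fix $p\in(2,\infty)$, and put $Y:=Y_p$ and $\Sigma:=\supp m\subset\oO$. In case (a), let $O:=\Omega$. In case (b), let $O$ be a smooth open set with $\Sigma\subset O\Subset\Omega$. In both cases, restriction maps $Y$ continuously into $W^{2,p}(O)\subset C^1(\overline O)$. An \emph{abnormal triple} is an element $(\tau,u,\psi)\in(0,\infty)\times Y\times Y$ with $\psi\ne0$ and
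\begin{equation}\label{eq:triple}
-\Delta u+d(x,u)=\tau m\sign\psi,\qquad-\Delta\psi+\partial_td(x,u)\psi=0.
\end{equation}
By Lemma~\ref{lem:abnormal}, $\mathcal T_0$ is the set of first components of abnormal triples. The potential $\partial_td(\cdot,u)$ is of class $C^{1,1-2/p}$ in the interior, and up to the boundary in case (a). Hence $\psi\in C^3(\overline O)$ by Schauder theory.

We identify $\R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$, so that $\Delta=4\bar\partial\partial$. A \emph{chart} at a point of $\Sigma$ is a conformal map from a small neighborhood $B$ onto a disc that sends the point to the center $0$. At an interior point, we require $B\Subset O$. At a boundary point, we require that $B\cap\Omega$ be mapped onto the upper half-disc. In a boundary chart, elements of $Y$ are extended by odd reflection and potentials by even reflection. This preserves both $W^{2,p}$ regularity and the second equation in \eqref{eq:triple}, in which the potential acquires a smooth conformal factor.

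The following two lemmas give the Hartman--Wintner expansion \cite{HW} in the form we need.

\begin{lemma}\label{lem:expansion}
Let $k\ge1$ be an integer, and let $v$ be of class $W^{2,p}$ near $0\in\mathbb C$ with $|z|^{1-k}\Delta v\in L^p$. Then, near $0$,
\[
\partial v=Q+z^{k-1}\hat\zeta,\qquad\hat\zeta\in W^{1,p},\quad\hat\zeta(0)=0,
\]
where $Q$ is a polynomial in $z$ of degree at most $k-1$. The polynomial is unique and depends linearly on $v$.
\end{lemma}
\begin{proof}
Let $\zeta_1\in W^{1,p}$ be the Cauchy transform of $\frac14z^{1-k}\Delta v$ on a small disc. Then $\partial v-z^{k-1}\zeta_1$ is holomorphic. Write it as $Q_1+z^kf$ with $\deg Q_1\le k-1$ and $f$ holomorphic. Take $Q=Q_1+\zeta_1(0)z^{k-1}$ and $\hat\zeta=\zeta_1-\zeta_1(0)+zf$. Uniqueness and linearity follow from $z^{k-1}\hat\zeta=o(|z|^{k-1})$.
\end{proof}

\begin{lemma}\label{lem:nodal}
For an abnormal triple, the set $\{x\in\Sigma:\psi(x)=0,\ \nabla\psi(x)=0\}$ consists of finitely many points $z_1,\dots,z_\ell$, $\ell\ge0$. There are integers $k_j\ge2$ such that
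\begin{equation}\label{eq:factor}
\partial\psi=P\zeta\ \text{ in }O,\qquad P(z):=\prod_{j=1}^\ell(z-z_j)^{k_j-1},\qquad\zeta\in W^{1,p}(O;\mathbb C),\quad\zeta(z_j)\ne0.
\end{equation}
Moreover, $|\nabla^i\psi(x)|\le C|x-z_j|^{k_j-i}$ near $z_j$ for $0\le i\le3$.
\end{lemma}
\begin{proof}
Work in a chart at a zero of $\psi$ in $\Sigma$. By Lemma~\ref{lem:ucp}, there is a largest integer $k\ge1$ such that $|\psi|\le C|z|^k$. The same bound holds for $\Delta\psi$. We apply Lemma~\ref{lem:expansion} with $k+1$ in place of $k$ and integrate along rays. This gives
\[
\psi(z)=2\operatorname{Re}\int_0^zQ(z')\,dz'+o(|z|^{k+1}),\qquad\deg Q\le k.
\]
By the choice of $k$, the lowest nonzero term of $Q$ has degree $k-1$. Thus $z^{1-k}\partial\psi$ belongs to $W^{1,p}$ and does not vanish at $0$. In particular, $\nabla\psi\ne0$ in a punctured neighborhood. Compactness of $\Sigma$ gives finiteness, and \eqref{eq:factor} follows. The derivative bounds are the scaled Schauder estimates on annuli or half-annuli around $z_j$.
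\end{proof}

The \emph{type} of an abnormal triple with numbered points $z_j$ consists of $\ell$, the orders $k_j$, and the set of indices $j$ with $z_j\in\partial\Omega$. There are countably many types. For a given type, let
\begin{equation}\label{eq:class}
\mathcal A\subset\R\times Y\times Y\times\mathbb C^\ell\times W^{1,p}(O;\mathbb C)
\end{equation}
be the set of all corresponding tuples $(\tau,u,\psi,z_1,\dots,z_\ell,\zeta)$, with the induced topology. This is a separable metric space, so every open cover has a countable subcover. It therefore suffices to study a neighborhood of one element of $\mathcal A$.

\section{A hodograph transform for singular nodal sets}\label{sec:hodograph}

In this section, we fix $(\tau_0,u_0,\psi_0,y_1,\dots,y_\ell,\zeta_0)\in\mathcal A$. We construct coordinates in which all nearby elements of $\mathcal A$ have the same switching set.

Put $S:=\{y_1,\dots,y_\ell\}$, and choose charts $\kappa_j$ at $y_j$ with disjoint domains $B_j$. Let $r$ and $w$ be smooth positive functions on $\R^2\setminus S$ that equal $1$ outside compact subsets of the $B_j$ and satisfy
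\[
r(y)=|y-y_j|,\qquad w(y)=|y-y_j|^{k_j-1}\qquad\text{near }y_j.
\]
By Lemma~\ref{lem:nodal},
\begin{equation}\label{eq:psibounds}
|\nabla^i\psi_0|\le Cwr^{1-i}\quad\text{in }\overline O\setminus S,\qquad0\le i\le3.
\end{equation}
We define
\[
X:=\{h\in Y:h=0\text{ and }\nabla h=0\text{ on }S\},\qquad[h]:=\sum_{i=0}^2\|r^{i-2}\nabla^ih\|_{L^p(O)}.
\]
Since $p>2$, Hardy's inequality along rays gives
\begin{equation}\label{eq:hardy}
\bigl\||z|^{-s-1}f\bigr\|_{L^p}\le C\bigl\||z|^{-s}\nabla f\bigr\|_{L^p}\qquad(s\ge0)
\end{equation}
on a disc or half-disc, for $f\in W^{1,p}$ with $f(0)=0$. Hence $[h]\le C\|h\|_Y$ for $h\in X$. Conversely, let $h\in W^{2,p}_{\mathrm{loc}}(O\setminus S)$ and $[h]<\infty$. Cutting off near $S$ shows that $h\in W^{2,p}(O)$ and that $h$ and $\nabla h$ vanish on $S$.

We record one more consequence of \eqref{eq:hardy}. Let $v$ be real valued on a small chart disc or half-disc $B'$ at $y_j$. Suppose that $v(y_j)=0$ and $\partial v=(y-y_j)^{k_j-1}\hat\zeta$, where $\hat\zeta\in W^{1,p}(B')$ and $\hat\zeta(y_j)=0$. Applying \eqref{eq:hardy} to $\hat\zeta$ with $s=0$ and to $v$ with $s=k_j$, we obtain
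\begin{equation}\label{eq:division}
\sum_{i=0}^2\|r^{i-2}\nabla^i(v/w)\|_{L^p(B')}\le C\|\hat\zeta\|_{W^{1,p}(B')}.
\end{equation}

\begin{lemma}\label{lem:L}
The operator $L:X\to L^p(\Omega)$, $Lh:=w^{-1}\Delta(wh)$, is Fredholm.
\end{lemma}
\begin{proof}
We have $|\nabla^iw|\le Cwr^{-i}$ for $i\le2$. Thus $L$ is bounded, and $wh\in Y$ for $h\in X$. In particular, $L$ is injective. Given $F\in L^p(\Omega)$, let $v\in Y$ solve $\Delta v=wF$. Lemma~\ref{lem:expansion} with $k=k_j$ assigns a polynomial $Q_j$ to $v$ in the chart $\kappa_j$. The requirements $v(y_j)=0$ and $Q_j=0$ for all $j$ are finitely many linear conditions on $F$. If they hold, then $v/w\in X$ by \eqref{eq:division}, and $L(v/w)=F$. The range of $L$ therefore has finite codimension, and so it is closed.
\end{proof}

The change of variables has two parts. The first has finitely many parameters $b=(b_{j0},b_{j1})_{j\le\ell}$, which are complex if $y_j\in\Omega$ and real if $y_j\in\partial\Omega$. Let $\chi_j\in C_c^\infty(B_j)$ be real valued and equal to $1$ near $y_j$. Set
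\[
\Phi_b:=\kappa_j^{-1}\circ\bigl(\kappa_j+\chi_j\,(b_{j0}+b_{j1}\kappa_j)\bigr)\ \text{ in }B_j,\qquad\Phi_b:=\mathrm{id}\ \text{ elsewhere}.
\]
For small $b$, this is a smooth diffeomorphism of $\R^2$. It maps $\Omega$ and $O$ onto themselves and is holomorphic in a fixed neighborhood of $S$. The map $b\mapsto\Phi_b-\mathrm{id}$ is real analytic with respect to every $C^i$ norm.

For the second part, choose $\eta\in C_c^\infty(\R^2)$ such that $\eta=1$ near $\Sigma\cap\{\psi_0=0\}$ and $\nabla\psi_0\ne0$ on $(\oO\cap\supp\eta)\setminus S$. In case (b), we also require $\supp\eta\subset O$. This is possible by \eqref{eq:factor}, which also shows that $|\nabla\psi_0|$ is comparable to $w$ on $\oO\cap\supp\eta$. By \eqref{eq:psibounds}, the vector field $\nu:=\eta w|\nabla\psi_0|^{-2}\nabla\psi_0$ satisfies
\begin{equation}\label{eq:nu}
\nu\cdot\nabla\psi_0=\eta w,\qquad|\nabla^i\nu|\le Cr^{-i}\quad(0\le i\le2).
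\end{equation}
For small $b$ and small $h\in X$, we define
\begin{equation}\label{eq:ThetaPsi}
\Theta:=\Phi_b+h\nu,\qquad\Psi:=\psi_0-(1-\eta)wh.
\end{equation}
Thus the single scalar function $h$ displaces the level lines of $\psi_0$ near the switching set and changes the values of $\psi_0$ away from it.

By \eqref{eq:nu}, the map $h\mapsto h\nu$ is bounded from $X$ to $W^{2,p}(\Omega;\R^2)$, and $h\nu=0$ on $\partial\Omega$. If we extend $h\nu$ by zero, $\Theta-\mathrm{id}$ has a small Lipschitz constant on $\R^2$, and $\Theta=\Phi_b$ outside $\Omega$. Hence $\Theta$ is a $W^{2,p}$ diffeomorphism of $\oO$. In case (b), it is the identity outside a compact subset of $O$. Composition with $\Theta$ or $\Theta^{-1}$ therefore preserves $Y$. Furthermore, $\psi_0$ has no zero on the compact set $\Sigma\cap\supp(1-\eta)$. For small $(b,h)$, this yields
\begin{equation}\label{eq:sign}
m(\Theta)\sign\Psi=m(\Theta)\sign\psi_0\quad\text{in }\Omega.
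\end{equation}

\begin{lemma}\label{lem:normalform}
Let $\varepsilon>0$. For every element of $\mathcal A$ sufficiently close to the fixed one, there are $b$ and $h\in X$ such that
\[
\psi\circ\Theta=\Psi,\qquad|b|+\|h\|_Y+\|u\circ\Theta-u_0\|_Y<\varepsilon.
\]
\end{lemma}
\begin{proof}
All limits refer to convergence to the fixed element in the space \eqref{eq:class}.

\step{Step 1: Matching the critical zeros.}
Put $b_{j0}:=\kappa_j(z_j)$, so that $\Phi_b(y_j)=z_j$. In the chart $\kappa_j$, the leading term of $\psi$ at $b_{j0}$ is $2\operatorname{Re}\bigl(A_j(z-b_{j0})^{k_j}\bigr)$, where
\[
k_jA_j=\zeta(z_j)\,\kappa_j'(z_j)^{-k_j}\prod_{i\ne j}(z_j-z_i)^{k_i-1}.
\]
Thus $A_j$ converges to the corresponding coefficient $A_j^0\ne0$ of $\psi_0$. Let $b_{j1}$ be the small solution of $A_j(1+b_{j1})^{k_j}=A_j^0$. At a boundary point, $b_{j0}$ is real. There the Dirichlet condition makes $A_j$ and $A_j^0$ purely imaginary, so $b_{j1}$ is real as well. We have $b\to0$.

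Let $v:=\psi\circ\Phi_b-\psi_0$. Then $v\to0$ in $Y$ and $v(y_j)=0$. In a fixed neighborhood of $y_j$,
\[
\frac{\partial(\psi\circ\Phi_b)(y)}{(y-y_j)^{k_j-1}}=\frac{\Phi_b'(y)\,P(\Phi_b(y))}{(y-y_j)^{k_j-1}}\;\zeta(\Phi_b(y)).
\]
The first factor on the right is holomorphic and converges locally uniformly. The second converges to $\zeta_0$ in $W^{1,p}$. Hence $\partial v=(y-y_j)^{k_j-1}\hat\zeta$ with $\hat\zeta\to0$ in $W^{1,p}$, and $\hat\zeta(y_j)=0$ by the choice of $b_{j1}$. Now \eqref{eq:division} shows that
\[
\psi\circ\Phi_b=\psi_0+wg,\qquad g\in X,\qquad\delta:=\|g\|_Y\to0.
\]

\step{Step 2: The equation for $h$.}
In case (a), extend $g$ to $W^{2,p}(\R^2)$ by a bounded extension operator, and extend $\psi_0$ by odd reflection across the analytic boundary. Since $\psi_0=\Delta\psi_0=0$ on $\partial\Omega$, the latter extension is of class $C^3$, and it satisfies \eqref{eq:psibounds}. In case (b), no extension is needed. At all points used below, we have $|g|\le C\delta r$ and $|\nabla g|\le C\delta$.

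For $y\in\overline O\setminus S$ and $|s|\le\varepsilon_0r(y)$, with a small fixed $\varepsilon_0$, let
\[
\Lambda(y,s):=\Phi_b^{-1}\bigl(\Phi_b(y)+s\nu(y)\bigr).
\]
As $|\Lambda-y|\le C|s|$, the values of $r$ and $w$ at $\Lambda$ are comparable to those at $y$. Let $\mathsf D$ denote differentiation in $(y,s)$. From \eqref{eq:nu}, we get
\[
|\partial_y\Lambda-I|\le C|s|/r,\qquad|\mathsf D^i\Lambda|\le Cr^{1-i}\ \ (i=1,2),\qquad|\mathsf D^i\partial_s\Lambda|\le Cr^{-i}\ \ (i=0,1,2).
\]
We seek $s=h(y)$ such that $(\psi_0+wg)(\Lambda(y,s))=\psi_0(y)-(1-\eta(y))w(y)s$. This equation can be written as
\begin{equation}\label{eq:fixed}
s=\Xi(y,s):=-\Gamma(y,s)\,g(\Lambda(y,s)),\qquad\Gamma:=\frac{w(\Lambda)}{w(y)H},
\end{equation}
where
\[
H(y,s):=1-\eta(y)+\frac1{w(y)}\int_0^1\nabla\psi_0(\Lambda(y,\theta s))\cdot(\partial_s\Lambda)(y,\theta s)\,d\theta.
\]
By \eqref{eq:psibounds} and \eqref{eq:nu}, we have $|H-1|\le C(|b|+\varepsilon_0)\le\frac12$ and $|\mathsf D^iH|+|\mathsf D^i\Gamma|\le Cr^{-i}$ for $i\le2$. Consequently, $|\Xi|\le C\delta r$ and $|\mathsf D\Xi|\le C\delta$. For small $\delta$, the map $\Xi(y,\cdot)$ is a contraction of $[-\varepsilon_0r(y),\varepsilon_0r(y)]$. Let $h(y)$ be its fixed point, and put $h=0$ on $S$. Then $h$ is continuous on $\overline O$ and of class $C^1$ in $O\setminus S$.

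In case (a), $g=0$ on $\partial\Omega$, and hence $h=0$ there. In case (b), we have $\Lambda=y$ and $h=-g$ outside $\supp\eta$, and we put $h:=-g$ on $\Omega\setminus O$.

\step{Step 3: Estimates for $h$.}
Let $\Lambda_h(y):=\Lambda(y,h(y))$, with $\Lambda_h=\mathrm{id}$ on $S$. From \eqref{eq:fixed} and
\begin{equation}\label{eq:gradh}
\nabla h(y)=\frac{\partial_y\Xi}{1-\partial_s\Xi}(y,h(y)),
\end{equation}
we obtain
\[
|h|\le C|g\circ\Lambda_h|\le C\delta r,\qquad|\nabla h|\le C\bigl(r^{-1}|g|+|\nabla g|\bigr)\circ\Lambda_h\le C\delta.
\]
It follows that $|D\Lambda_h-I|\le C\delta$. Since $\Lambda_h=\mathrm{id}$ on $\partial O$, the map $\Lambda_h$ is a bi-Lipschitz homeomorphism of $O$, with uniform constants. In particular, $(\nabla g)\circ\Lambda_h\in W^{1,p}(O)$. We may therefore differentiate \eqref{eq:gradh} weakly in $O\setminus S$, which gives
\[
|\nabla^2h|\le C\bigl(r^{-2}|g|+r^{-1}|\nabla g|+|\nabla^2g|\bigr)\circ\Lambda_h.
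\]
Changing variables, we find $[h]\le C[g]$. Thus $h\in X$ and $\|h\|_Y\le C\delta$.

We have $\Theta=\Phi_b\circ\Lambda_h$ in $O$, so \eqref{eq:fixed} says that $\psi\circ\Theta=\Psi$ there. On $\Omega\setminus O$, this identity reduces to $h=-g$. Finally, $u\to u_0$ in $Y$ and $\Theta\to\mathrm{id}$ in $W^{2,p}$. The chain rule and the density of smooth functions in $W^{2,p}(O)$ give $u\circ\Theta\to u_0$ in $Y$.
\end{proof}

\section{Finite-dimensional reduction}\label{sec:reduction}

In this section, we rewrite \eqref{eq:triple} in the variables \eqref{eq:ThetaPsi} and prove Theorem~\ref{thm:sard}. Here \emph{smooth} means $C^\infty$ under Assumption~\ref{ass:smooth} and real analytic under Assumption~\ref{ass:analytic}.

For $V\in Y$, let $\Delta_\Theta V:=(\Delta(V\circ\Theta^{-1}))\circ\Theta$. Outside $O$, this equals $\Delta V$. In $O$, with summation over repeated indices,
\begin{equation}\label{eq:pullback}
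\Delta_\Theta V=G^{il}\bigl(\partial_{il}V-\nabla V\cdot(D\Theta)^{-1}\partial_{il}\Theta\bigr),\qquad G:=(D\Theta^\top D\Theta)^{-1}.
\end{equation}
We consider the variable $\xi=(\tau,b,U,h)$, with $U\in Y$ and $h\in X$, near $\xi_0:=(\tau_0,0,u_0,0)$. Set
\begin{align*}
\mathcal F_1(\xi)&:=-\Delta_\Theta U+d(\Theta,U)-\tau m(\Theta)\sign\psi_0,\\
\mathcal F_2(\xi)&:=w^{-1}\bigl(-\Delta_\Theta\Psi+\partial_td(\Theta,U)\Psi\bigr).
\end{align*}
The discontinuous factor $\sign\psi_0$ does not depend on $\xi$. By \eqref{eq:sign}, the map $\mathcal F=(\mathcal F_1,\mathcal F_2)$ vanishes at $\xi$ if and only if $(\tau,U\circ\Theta^{-1},\Psi\circ\Theta^{-1})$ is an abnormal triple.

\begin{lemma}\label{lem:fredholm}
The map $\mathcal F$ is smooth near $\xi_0$, with values in $L^p(\Omega)^2$, and $\mathcal F'(\xi_0)$ is a Fredholm operator.
\end{lemma}
\begin{proof}
\textit{Step 1: Smoothness.}
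The map $(b,h)\mapsto\Theta$ is real analytic into $W^{2,p}(\Omega;\R^2)$. Thus $G$ and $(D\Theta)^{-1}$ are analytic in the maximum norm. Superposition with $d$, $\partial_td$, or $m$ is smooth on continuous functions. In the analytic case, this holds because these functions extend holomorphically to uniform neighborhoods of compact sets. Moreover, $\Psi/w=\psi_0/w-(1-\eta)h$ is bounded and affine in $h$. In view of \eqref{eq:pullback}, it only remains to consider $w^{-1}\Delta_\Theta\Psi$ near $S$.

There $\Psi=\psi_0$ and $\Phi_b$ is conformal. With $G_b:=|\Phi_b'|^{-2}I$, we have
\[
\frac{\Delta_\Theta\psi_0}{w}=|\Phi_b'|^{-2}\frac{\Delta\psi_0}{w}+\frac{G^{il}-G_b^{il}}{r}\,\frac{r\,\partial_{il}\psi_0}{w}-G^{il}\,\frac{\nabla\psi_0}{w}\cdot(D\Theta)^{-1}\partial_{il}\Theta.
\]
The three fixed quotients containing $\psi_0$ are bounded, by \eqref{eq:triple} and \eqref{eq:psibounds}. Writing $\mathcal G(M):=(M^\top M)^{-1}$, we have
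\[
\frac{G-G_b}{r}=\Bigl(\int_0^1\mathcal G'\bigl(D\Phi_b+\theta D(h\nu)\bigr)\,d\theta\Bigr)\frac{D(h\nu)}{r}.
\]
The first factor is analytic in the maximum norm. The second is a bounded linear function of $h\in X$ with values in $L^p$. This proves smoothness.

\step{Step 2: The derivative.}
Put $a:=\partial_td(\cdot,u_0)$, and vary $(U,h)$ at $\xi_0$ in a direction $(v,h)$. With $Z:=h\nu$, the variation of $\Delta_\Theta\psi_0$ is
\[
-2\,\partial_iZ^l\,\partial_{il}\psi_0-\Delta Z\cdot\nabla\psi_0=-\Delta(Z\cdot\nabla\psi_0)+Z\cdot\nabla\Delta\psi_0=-\Delta(\eta wh)+h\,\nu\cdot\nabla(a\psi_0).
\]
The variation of $\Psi$ contributes $-\Delta((1-\eta)wh)$ to that of $\Delta_\Theta\Psi$. Since $|\psi_0|+|\nu\cdot\nabla(a\psi_0)|\le Cw$, we arrive at
\[
\mathcal F'(\xi_0)(0,0,v,h)=\bigl(-\Delta v+L_1h+av,\ \ Lh+a_1h+a_2v\bigr),
\]
where $L_1:X\to L^p(\Omega)$ is bounded and $a_1,a_2\in L^\infty(\Omega)$. The terms containing $a$, $a_1$, and $a_2$ are compact. The remaining operator is triangular. Its diagonal entries are the isomorphism $-\Delta:Y\to L^p(\Omega)$ and the Fredholm operator of Lemma~\ref{lem:L}. Adding the finitely many variables $(\tau,b)$ preserves the Fredholm property.
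\end{proof}

Next we define the smooth function
\[
\mathcal R(\xi):=\frac{\int_\Omega\bigl(-\Delta_\Theta U+d(\Theta,U)\bigr)\Psi\det D\Theta\,dy}{\int_\Omega m(\Theta)(\sign\psi_0)\Psi\det D\Theta\,dy}.
\]
Its denominator is positive near $\xi_0$, since $\int_\Omega m|\psi_0|\,dx>0$.

\begin{lemma}\label{lem:critical}
If $\xi=(\tau,b,U,h)$ is close to $\xi_0$ and $\mathcal F(\xi)=0$, then $\mathcal R(\xi)=\tau$ and $\mathcal R'(\xi)=0$.
\end{lemma}
\begin{proof}
Let $\xi_s$ be a straight line with value $\xi$ at $s=0$. Put $u_s:=U_s\circ\Theta_s^{-1}$ and $\psi_s:=\Psi_s\circ\Theta_s^{-1}$, and denote their values at $s=0$ by $u$ and $\psi$. By \eqref{eq:sign} and a change of variables,
\[
\bigl(\mathcal R(\xi_s)-\tau\bigr)\int_\Omega m|\psi_s|\,dx=(\nabla u_s,\nabla\psi_s)+(d(\cdot,u_s),\psi_s)-\tau\int_\Omega m|\psi_s|\,dx=:E(s).
\]
The differences $\delta u:=u_s-u$ and $\delta\psi:=\psi_s-\psi$ are bounded by $C|s|$ in $H^1_0(\Omega)\cap C(\oO)$. This is clear outside $O$. In $O$, we have $\nabla u_s=W_s\circ\Theta_s^{-1}$, where $W_s=D\Theta_s^{-\top}\nabla U_s$ is a Lipschitz curve in $W^{1,p}(O)$. Integration along the paths $s\mapsto\Theta_s^{-1}(x)$ gives
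\[
\|W\circ\Theta_s^{-1}-W\circ\Theta^{-1}\|_{L^p(O)}\le C|s|\,\|\nabla W\|_{L^p(O)},
\]
first for smooth $W$ and then for all $W\in W^{1,p}(O)$. Hence $\|\delta u\|_{W^{1,p}(O)}\le C|s|$. The same argument applies to $\delta\psi$.

Test the first equation in \eqref{eq:triple} with $\psi_s$ and the second with $\delta u$, and subtract both from $E(s)$. This yields
\begin{align*}
E(s)={}&(\nabla\delta u,\nabla\delta\psi)+\bigl(d(\cdot,u_s)-d(\cdot,u),\delta\psi\bigr)+\bigl(d(\cdot,u_s)-d(\cdot,u)-\partial_td(\cdot,u)\delta u,\psi\bigr)\\
&-\tau\int_\Omega m\bigl(|\psi_s|-\psi_s\sign\psi\bigr)\,dx.
\end{align*}
The first three terms are bounded by $Cs^2$. The last integrand vanishes unless $\psi\psi_s\le0$, and in that case $|\psi|+|\psi_s|\le C|s|$. The integral is thus at most $C|s|\,|\{|\psi|\le C|s|\}|$, which is $o(s)$ by Lemma~\ref{lem:ucp}. Therefore $\mathcal R(\xi_s)=\tau+o(s)$.
\end{proof}

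\begin{proof}[Proof of Theorem~\ref{thm:sard}]
Fix a type and an element of the class $\mathcal A$. By Lemma~\ref{lem:fredholm}, there is a bounded projection $\Pi$ onto the range of $\mathcal F'(\xi_0)$. The implicit function theorem shows that the zeros of $\Pi\mathcal F$ near $\xi_0$ form a finite-dimensional smooth manifold $\mathcal M$.

By Lemma~\ref{lem:normalform}, each element of $\mathcal A$ in a neighborhood of the fixed one gives a zero $\xi=(\tau,b,u\circ\Theta,h)$ of $\mathcal F$ that lies in $\mathcal M$. By Lemma~\ref{lem:critical}, its level $\tau$ is a critical value of the smooth function $\mathcal R|_{\mathcal M}$.

The critical values of a $C^k$ function of $n$ variables have zero $(n/k)$-dimensional Hausdorff measure \cite[Theorem~3.4.3]{Federer}. A real analytic function takes only finitely many values on each compact set of critical points \cite{SS}. The levels occurring in our neighborhood thus form a set of Hausdorff dimension zero, which is countable under Assumption~\ref{ass:analytic}. Countably many such neighborhoods cover $\mathcal A$, and there are countably many types. Both conclusions are stable under countable unions.
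\end{proof}

\section{Optimality conditions outside the abnormal levels}

In this section, we apply Theorem~\ref{thm:sard} to problem \eqref{eq:ocp}. An \emph{adjoint state} for $(\bar q,\bar u)\in\Wad$ is a function $\bar z\in Y_2$ with
\begin{equation}\label{eq:kkt}
A_{\bar u}\bar z=\bar u-u_d,\qquad\bar q=\operatorname{proj}_{[c-\tau,c+\tau]}(-\bar z/\alpha)\quad\text{a.e. in }\omega.
\end{equation}
For $m=1$, the critical cone $\mathcal C(\bar q,\bar u)$ consists of all $(h,v)\in L^2(\Omega)\times Y_2$ such that $A_{\bar u}v=h$, $(\alpha\bar q+\bar z,h)=0$, $h\ge0$ on $\{\bar q=c-\tau\}$, and $h\le0$ on $\{\bar q=c+\tau\}$. We set
\[
\mathcal Q(h,v):=\int_\Omega\Bigl(\alpha h^2+\bigl(1-\partial_{tt}d(x,\bar u)\bar z\bigr)v^2\Bigr)\,dx.
\]

\begin{theorem}\label{thm:optimality}
Let Assumption~\ref{ass:smooth} hold, let $c\in\R$, and let $\tau>0$ lie outside the set $\mathcal T_c$ of Theorem~\ref{thm:sard}. Then the following holds for every $u_d\in L^2(\Omega)$, every $\alpha>0$, and every local solution $(\bar q,\bar u)$ of \eqref{eq:ocp}.
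\begin{enumerate}
\item[(i)] There is an adjoint state $\bar z$.
\item[(ii)] Suppose also that $m=1$, $\tau>|c|$, and $\partial_td$ is bounded below. Then the constraints are inactive near $\partial\Omega$, the adjoint state is unique, and $\mathcal Q\ge0$ on $\mathcal C(\bar q,\bar u)$. If $\mathcal Q>0$ on $\mathcal C(\bar q,\bar u)\setminus\{0\}$, then $J$ grows quadratically on $\Wad$ near $(\bar q,\bar u)$ in $L^2(\Omega)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $(q,u)\mapsto-\Delta u+d(\cdot,u)-mq$ is of class $C^1$ from $L^2(\omega,m\,dx)\times Y_2$ to $L^2(\Omega)$, and $(\bar q,\bar u)$ is a local solution in this stronger topology as well. Since $\tau\notin\mathcal T_c$, condition \eqref{eq:cq} holds. The multiplier theorem of Zowe and Kurcyusz \cite{ZK} gives $\bar z\in L^2(\Omega)$ with
\[
(\bar z,A_{\bar u}v)=(\bar u-u_d,v)\quad\forall v\in Y_2,\qquad(\alpha\bar q+\bar z,q-\bar q)_m\ge0\quad\forall q\in\Qad.
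\]
Self-adjointness yields $\bar z\in Y_2$, and \eqref{eq:kkt} follows.

In case (ii), $\bar z$ is continuous on $\oO$ and vanishes on $\partial\Omega$, while $c-\tau<0<c+\tau$. By \eqref{eq:kkt}, the inactive set contains a strip along the boundary and has positive measure. The remaining assertions are exactly what is proved under this hypothesis in \cite[Sections~5--7]{Vexler}.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:closed} and Fubini's theorem, the exceptional pairs $(c,\tau)$ form a Lebesgue null set under Assumption~\ref{ass:smooth}. As an example, take the Allen--Cahn nonlinearity $d(t)=\mu(t^3-t)$ with any $\mu>0$, a planar domain with analytic boundary, $m=1$, and the constraint $|q|\le\tau$. Then all conclusions of Theorem~\ref{thm:optimality} hold outside one countable closed subset of $(0,\infty)$, which depends only on $\Omega$ and $\mu$. Theorem~\ref{thm:sard} and Theorem~\ref{thm:optimality}(i) need no lower bound on $\partial_td$. They also cover $d(t)=-t^3$ and $d(t)=-e^t$ within our class of bounded states.
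\end{remark}

\section{Sharpness of the smoothness assumptions}

In this section, we show that Theorem~\ref{thm:sard} fails for every finite order of differentiability, and that no small perturbation of the bounds or of the source repairs it. We use the state equation
\begin{equation}\label{eq:source}
-\Delta u+d(x,u)=mq+f,\qquad f\in L^2(\Omega).
\end{equation}
The preceding definitions and Lemma~\ref{lem:abnormal} carry over unchanged.

\begin{theorem}\label{thm:counter}
Let $\Omega$ be the cube $(0,\pi)^N$, $N\in\{2,3\}$, or the annulus $\{x\in\R^2:1<|x|<e^\pi\}$. Let $m\in L^\infty(\Omega)$ be nonnegative, and suppose that $\omega$ contains an open ball $B_0$.
\begin{enumerate}
\item[(i)] For every $k\ge1$, there are $d\in C^k(\oO\times\R)$ with bounded $\partial_td$ and numbers $\tau_*,\varepsilon,\alpha_0>0$ with the following property. Whenever
\[
|c|+|\tau-\tau_*|+\|f\|_{L^2(\Omega)}<\varepsilon,
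\]
there is an abnormal pair $(\bar q,\bar u)$ for \eqref{eq:source}. For $u_d=\bar u$ and $0<\alpha\le\alpha_0$, this pair is the unique global solution, and it has no adjoint state.
\item[(ii)] For $f=0$, there is $d\in C^\infty(\oO\times\R)$ with bounded $\partial_td$ such that $\mathcal T_0$ is uncountable.
\end{enumerate}
\end{theorem}

The annulus with $m=1$, and the square with a nonzero weight in $C_c^\infty(\Omega)$, satisfy the requirements of Assumption~\ref{ass:smooth} on $\Omega$ and $m$. The former also satisfies those of Assumption~\ref{ass:analytic}. Producing critical values by independent binary choices is the mechanism of the examples of Whitney \cite{Whitney} and Kupka \cite{Kupka}; it was realized for endpoint maps in \cite{LRT26}. Here the choices are stored in the digits of finitely many point values of the state. The nonlinearity reads them without changing the linearized operator.

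\begin{proof}
We may assume $k\ge8$.

\step{Step 1: A large kernel.}
On the cube, let $y=x$ and $V=-\lambda$. On the annulus, let $y=(\log|x|,\arg x)$ and $V=-\lambda|x|^{-2}$. The Dirichlet kernel $K$ of $A:=-\Delta+V$ consists of trigonometric polynomials in $y$. It contains $\prod_i\sin(a_iy_i)$ whenever the $a_i$ are positive integers with $\sum_ia_i^2=\lambda$. The number of such representations is unbounded, as $\lambda=5^j$ for $N=2$ and $\lambda=5^j+1$ for $N=3$ show. We choose $\lambda$ such that $n:=\dim K$ satisfies
\begin{equation}\label{eq:n}
(3/4)^n\,16^{N+k}<1.
\end{equation}
Multiplying $\lambda$ by a large square does not decrease $n$. We may thus assume that one of these products, denoted by $\psi_*$, has a nodal cell whose closure lies in $B_0$. We normalize it by $\int_\Omega m|\psi_*|\,dx=1$.

For $F\in L^2(\Omega)$, define
\[
|F|_*:=\max\Bigl\{(F,\psi):\psi\in K,\ \int_\Omega m|\psi|\,dx=1\Bigr\}.
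\]
Nonzero elements of $K$ vanish only on null sets, so the norm $\int m|\psi|$ is differentiable on $K\setminus\{0\}$. Every maximizer $\psi$ therefore satisfies
\begin{equation}\label{eq:perp}
|F|_*\,m\sign\psi-F\in K^\perp.
\end{equation}

Let $f_0$ be the $L^2(\Omega)$ projection of $m\sign\psi_*$ onto $K$. Then $|f_0|_*=1$, and $\psi_*$ is the only maximizer for $f_0$. Indeed, any maximizer has the sign of $\psi_*$ almost everywhere in $B_0$, so it vanishes on the boundary of the chosen cell. In the variables $y$, this cell is a box whose first Dirichlet eigenvalue is $\lambda$. Simplicity of this eigenvalue and analyticity show that the maximizer equals $\psi_*$.

By compactness, all maximizers for $F$ tend to $\psi_*$ as $F\to f_0$. We can thus fix $\delta\in(0,1)$, $\gamma>0$, and a ball $B\Subset\Omega$ such that, for $\|F-f_0\|_{L^2(\Omega)}\le\delta$, every maximizer $\psi$ changes sign in $B_0$ and satisfies
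\begin{equation}\label{eq:maximizer}
\gamma\le\psi\le2\gamma\ \text{ in }B,\qquad|\{x\in\Omega:|\psi(x)|<s\}|\le Cs^{1/3}\quad(s>0).
\end{equation}
For the last estimate, note that $\psi_*$ vanishes to order at most $3$. Hence $\oO$ is covered by finitely many balls, on each of which a fixed directional derivative of order at most $3$ is bounded away from zero, uniformly for $\psi\in K$ near $\psi_*$. On an interval, $|\varphi^{(j)}|\ge1$ with $j\ge1$ implies $|\{|\varphi|<s\}|\le C_js^{1/j}$. Fubini's theorem now gives the estimate.

\step{Step 2: The nonlinearity.}
No nonzero element of $K$ vanishes on $B$. So there are $x_0,\dots,x_{n-1}\in B$ such that evaluation at these points is an isomorphism from $K$ onto $\R^n$. For $R\in K^\perp$ and $(s_j)\in[0,1]^n$, there is then a unique $u\in Y_2$ with $Au=R$ and $u(x_j)=s_j$ for all $j$. On our domains, $Y_2\subset H^2(\Omega)\subset C^{0,1/2}(\oO)$. Hence there is $M$ such that
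\begin{equation}\label{eq:M}
\|u\|_{C^{0,1/2}(\oO)}\le M\quad\text{whenever}\quad\|R\|_{L^2(\Omega)}\le2\|m\|_{L^2(\Omega)}+\|f_0\|_{L^2(\Omega)}+1.
\end{equation}
Choose $\rho>0$ with $M\sqrt\rho<1/8$ and $B_\rho(x_j)\subset B$ for all $j$.

Write each integer $i\ge0$ as $i=ln+j$ with $0\le j<n$. Let $e_i\ge0$ be the standard mollifier with integral $1$, center $x_j$, and radius $\rho16^{-l}$. Let $\chi\in C^\infty(\R)$ be $1$-periodic, with $\chi=0$ on $[-\frac18,\frac7{24}]$ and $\chi=1$ on $[\frac38,\frac{19}{24}]$. We define
\[
d(x,t):=V(x)t+f_0(x)+g(x,t),\qquad g(x,t):=\sum_{i=ln+j}\mu_i\,e_i(x)\,\chi(4^lt),\qquad\mu_i:=\mu\,(3/4)^i.
\]
The $C^k$ norm of the $i$th term is at most $C\mu(3/4)^{ln}16^{l(N+k)}$. By \eqref{eq:n}, the series converges uniformly together with all derivatives up to order $k$, and these derivatives are bounded. Fix $\mu>0$ so small that
\[
\sum_i\mu_i\|e_i\|_{L^2(\Omega)}\le\delta/2,\qquad4\gamma\mu\le1.
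\]

\step{Step 3: Reaching a prescribed level.}
For a sequence $\beta=(\beta_i)_{i\ge0}$ of zeros and ones, put
\[
g_\beta:=\sum_i\beta_i\mu_ie_i,\qquad F^{(0)}:=f_0-f-cm,\qquad F_\beta:=F^{(0)}+g_\beta.
\]
Let $\tau_*:=1+2\gamma\mu$. Choose $\varepsilon<1$ so small that the data in (i) satisfy
\[
\|f+cm\|_{L^2(\Omega)}\le\delta/2,\qquad\tau\le2,\qquad0\le\tau-|F^{(0)}|_*\le4\gamma\mu.
\]
Then \eqref{eq:maximizer} applies to every $F_\beta$. Changing one digit $\beta_i$ from $0$ to $1$ increases $|F_\beta|_*$ by an amount in $[\gamma\mu_i,2\gamma\mu_i]$. The lower bound follows by testing with a maximizer for the old function, and the upper bound by testing with one for the new function.

We choose the digits successively and put $F^{(i+1)}:=F^{(i)}+\beta_i\mu_ie_i$. Suppose that $0\le\tau-|F^{(i)}|_*\le4\gamma\mu_i$. Take $\beta_i=1$ if this difference is at least $2\gamma\mu_i$, and $\beta_i=0$ otherwise. In either case,
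\[
0\le\tau-|F^{(i+1)}|_*\le3\gamma\mu_i=4\gamma\mu_{i+1}.
\]
In the limit, $|F_\beta|_*=\tau$.

\step{Step 4: The abnormal pair.}
Let $\psi$ be a maximizer for $F_\beta$, and put $\bar q:=c+\tau\sign\psi$. By \eqref{eq:perp}, there is $\bar u\in Y_2$ with
\[
A\bar u=\tau m\sign\psi-F_\beta,\qquad\bar u(x_j)=s_j:=\frac12\sum_{l\ge0}\beta_{ln+j}4^{-l}.
\]
It satisfies \eqref{eq:M}. For $i=ln+j$, we have $4^ls_j\in\mathbb Z+\frac12\beta_i+[0,\frac16]$. Moreover,
\[
|4^l\bar u(x)-4^ls_j|\le M\sqrt\rho<\tfrac18\qquad\text{for }x\in\supp e_i.
\]
For such $x$, the function $t\mapsto\chi(4^lt)$ is therefore constant near $\bar u(x)$, with value $\beta_i$. We conclude that, for all $x\in\Omega$,
\begin{equation}\label{eq:flat}
g(x,\bar u(x))=g_\beta(x),\qquad\partial_t^{\,r}g(x,\bar u(x))=0\quad(1\le r\le k).
\end{equation}
Thus $(\bar q,\bar u)$ solves \eqref{eq:source}, and $A_{\bar u}=A$. By Lemma~\ref{lem:abnormal}, the pair is abnormal.

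In the ball $B_0$, the control $\bar q$ takes only the values $c\pm\tau$ up to a null set, and it takes each of them on a nonempty open set. So it has no continuous representative there. In view of \eqref{eq:kkt}, no adjoint state exists.

\step{Step 5: Global optimality.}
Let $u_d=\bar u$ and $\alpha\le1$, and let $(q,u)$ be admissible with $J(q,u)\le J(\bar q,\bar u)$. Put $\delta q:=q-\bar q$, $\delta u:=u-\bar u$, and $E:=\int_\omega m|\delta q|\,dx$. All constants below are independent of $c$, $\tau$, $f$, $\alpha$, and $(q,u)$. Comparing the costs gives
\begin{equation}\label{eq:du}
\|\delta u\|_{L^2(\Omega)}^2\le\alpha\int_\omega m(\bar q^2-q^2)\,dx\le C\alpha E.
\end{equation}
The difference of the state equations is
\[
A\,\delta u+g(\cdot,u)-g(\cdot,\bar u)=m\,\delta q.
\]
Since $\partial_tg$ is bounded, it yields
\[
\|\delta u\|_{L^\infty(\Omega)}\le C\bigl(\|m\,\delta q\|_{L^2(\Omega)}+\|\delta u\|_{L^2(\Omega)}\bigr)\le CE^{1/2}.
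\]
We test the same equation with $\psi$ and note that $\psi\,\delta q=-|\psi||\delta q|$. By \eqref{eq:flat} and Taylor's formula,
\[
\int_\omega m|\psi||\delta q|\,dx\le C\int_\Omega|\delta u|^k\,dx\le C\alpha E^{k/2}\le C\alpha E^4.
\]
Here we used that $k\ge8$ and that $E$ is bounded. On the other hand, \eqref{eq:maximizer} gives
\[
E\le C_1s^{1/3}+s^{-1}\int_\omega m|\psi||\delta q|\,dx\qquad(s>0).
\]
If $E>0$, the choice $s=(E/(2C_1))^3$ leads to $E^4\le C\alpha E^4$. This is impossible for $\alpha\le\alpha_0$ with $\alpha_0$ small. Hence $E=0$, and $\delta u=0$ by \eqref{eq:du}. This proves (i).

\step{Step 6: The $C^\infty$ example.}
Take $\mu_i:=\mu4^{-i^2}$ in Step~2, with the same two smallness conditions on $\mu$. Then $g$ is of class $C^\infty$. Let $c=0$ and $f=0$. For every $\beta$, the number $\tau:=|F_\beta|_*$ lies in $[1,2]$, and Step~4 shows that it belongs to $\mathcal T_0$. If $\beta$ and $\beta'$ first differ at the index $i$, with $\beta_i=1$, then
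\[
|F_\beta|_*-|F_{\beta'}|_*\ge\gamma\mu_i-2\gamma\sum_{i'>i}\mu_{i'}\ge\frac{\gamma\mu_i}{3}>0.
\]
Distinct sequences thus give distinct levels, which proves (ii).
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aronszajn} N.~Aronszajn, \emph{A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order}, J. Math. Pures Appl., 36 (1957), pp.~235--249.

\bibitem{Bell} S.~R. Bell, \emph{The Cauchy Transform, Potential Theory and Conformal Mapping}, 2nd ed., CRC Press, 2016.

\bibitem{BC89} J.~F. Bonnans and E.~Casas, \emph{Optimal control of semilinear multistate systems with state constraints}, SIAM J. Control Optim., 27 (1989), pp.~446--455.

\bibitem{BC95} J.~F. Bonnans and E.~Casas, \emph{An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities}, SIAM J. Control Optim., 33 (1995), pp.~274--298.

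\bibitem{CKP} E.~Casas, O.~Kavian, and J.-P. Puel, \emph{Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity}, ESAIM Control Optim. Calc. Var., 3 (1998), pp.~361--380.

\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{FKNSS} S.~Fu\v c\'ik, M.~Ku\v cera, J.~Ne\v cas, J.~Sou\v cek, and V.~Sou\v cek, \emph{Morse--Sard theorem in infinite dimensional Banach spaces and investigation of the set of all critical levels}, \v Casopis P\v est. Mat., 99 (1974), pp.~217--243.

\bibitem{FNSS} S.~Fu\v c\'ik, J.~Ne\v cas, J.~Sou\v cek, and V.~Sou\v cek, \emph{Spectral Analysis of Nonlinear Operators}, Lecture Notes in Math. 346, Springer, 1973.

\bibitem{Fursikov} A.~V. Fursikov, \emph{Optimal Control of Distributed Systems. Theory and Applications}, American Mathematical Society, 2000.

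\bibitem{HPS} B.~Harrach, V.~Pohjola, and M.~Salo, \emph{Monotonicity and local uniqueness for the Helmholtz equation}, Anal. PDE, 12 (2019), pp.~1741--1771.

\bibitem{HW} P.~Hartman and A.~Wintner, \emph{On the local behavior of solutions of non-parabolic partial differential equations}, Amer. J. Math., 75 (1953), pp.~449--476.

\bibitem{KNS} D.~Kinderlehrer, L.~Nirenberg, and J.~Spruck, \emph{Regularity in elliptic free boundary problems I}, J. Analyse Math., 34 (1978), pp.~86--119.

\bibitem{Kondratiev} V.~A. Kondratiev, \emph{Boundary value problems for elliptic equations in domains with conical or angular points}, Trudy Moskov. Mat. Obshch., 16 (1967), pp.~209--292.

\bibitem{Kupka} I.~Kupka, \emph{Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds}, Proc. Amer. Math. Soc., 16 (1965), pp.~954--957.

\bibitem{LRT24} A.~Lerario, L.~Rizzi, and D.~Tiberio, \emph{Sard properties for polynomial maps in infinite dimension}, arXiv:2407.02296, 2024.

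\bibitem{LRT26} A.~Lerario, L.~Rizzi, and D.~Tiberio, \emph{A sub-Riemannian endpoint map with no regular values}, arXiv:2609.05991, 2026.

\bibitem{Lions} J.-L. Lions, \emph{Control of Distributed Singular Systems}, Gauthier-Villars, 1985.

\bibitem{Pohozaev} S.~I. Pohozaev, \emph{On the set of critical values of functionals}, Mat. Sb., 75 (1968), pp.~106--111.

\bibitem{Smale} S.~Smale, \emph{An infinite dimensional version of Sard's theorem}, Amer. J. Math., 87 (1965), pp.~861--866.

\bibitem{SS} J.~Sou\v cek and V.~Sou\v cek, \emph{Morse--Sard theorem for real-analytic functions}, Comment. Math. Univ. Carolinae, 13 (1972), pp.~45--51.

\bibitem{Stampacchia} G.~Stampacchia, \emph{Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus}, Ann. Inst. Fourier, 15 (1965), pp.~189--258.

\bibitem{Vexler} B.~Vexler, \emph{Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations}, arXiv:2611.36641, 2026.

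\bibitem{Whitney} H.~Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J., 1 (1935), pp.~514--517.

\bibitem{ZK} J.~Zowe and S.~Kurcyusz, \emph{Regularity and stability for the mathematical programming problem in Banach spaces}, Appl. Math. Optim., 5 (1979), pp.~49--62.
\end{thebibliography}

\end{document}
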